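# On the Weakest Constraint Qualification for Finite Feasibility of a Smooth Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Zhao showed that a smooth penalty algorithm which computes only stationary points is feasible after finitely many iterations, provided that the penalty values and the gradients stay bounded and a generalized Mangasarian-Fromovitz constraint qualification (GMFCQ) holds. We determine how far GMFCQ can be weakened. For feasible constraint systems with uniformly continuous gradients, the conclusion holds for all $C^1$ objectives, under the same boundedness assumptions, if and only if a reduced GMFCQ holds, which ignores redundant constraints with vanishing gradients. For bounded iterates uniform continuity is not needed, and the reduced condition remains necessary even if every subproblem is solved globally. For $C^3$ constraints and $C^2$ objectives it is still necessary when stationary points are computed, but not when global solutions are computed. Finally, for feasible convex programs and smoothing functions with positive derivative, the gradients along the iterates are always bounded, and GMFCQ along the iterates is equivalent to Slater's condition.

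## 1. Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\quad x\in R^n, \tag{NP}$$

where $f$ and the $g_i$ are continuously differentiable. Throughout, $f\ge0$ and the feasible set $\Omega_0$ is nonempty. With $t^+=\max\{t,0\}$, the $l_1$ penalty function [1, 2] is

$$f_\beta(x)=f(x)+\beta v(x),\qquad v(x)=\sum_{i\in I}g_i(x)^+. \tag{1.1}$$

Since $f_\beta$ is not differentiable, it is often replaced by a smooth approximation [3–7]. Some of the resulting methods are *finitely feasible*, which means that all but finitely many iterates lie in $\Omega_0$. Gonzaga and Castillo [5] prove this under the Mangasarian-Fromovitz constraint qualification (MFCQ), for bounded sequences of global solutions of the subproblems. Liu, Wang and Zhao [6] need only stationary points and allow unbounded iterates. They assume bounded penalty values, bounded gradients, and a sequential form of MFCQ called GMFCQ. For convex programs, [7] gives error estimates for the softplus penalty under Slater's condition and a growth condition on the gradients.

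All these conditions are sufficient ones. Following Gould and Tolle [8], one may ask for the weakest condition on the constraints that gives a desired conclusion for every objective. For constraints with locally Lipschitz gradients, [9] shows that the local error bound is the weakest constraint qualification for bounded multipliers in a safeguarded augmented Lagrangian method. Reference [10] characterizes the exactness of nonsmooth penalties on unbounded sets under regularity conditions at infinity. These results do not decide finite feasibility of a smooth penalty method, which can fail even for linear constraints.

In this paper we find the weakest constraint qualification for finite feasibility of the algorithm of [6]. The only possible improvement is to ignore certain redundant constraints whose gradients vanish. Sufficiency is a small modification of the proof in [6]. The main work is necessity: for every constraint system that violates the reduced condition, every smoothing function and every choice of update factors, we construct an objective on which finite feasibility fails. For unbounded iterates we assume uniformly continuous constraint gradients, and we show that this cannot be omitted. For bounded iterates we also compare stationary points with global solutions. Both require the same constraint qualification for $C^1$ objectives, but not for $C^2$ objectives.

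We then turn to convex programs. If the smoothing function has positive derivative, the bounded gradient assumption of [6] holds automatically, and GMFCQ along the iterates is equivalent to Slater's condition. Thus GMFCQ covers no convex program beyond those covered by MFCQ.

Section 2 describes the penalty functions and gives two lemmas used to construct objectives. Section 3 states the algorithm, treats the nonconvex and then the convex case, and ends with three examples.

## 2. Smooth Penalty Functions and Their Perturbations

As in [6], we fix a function $\phi:R\to R_+$ such that

(I) $\phi$ is convex and continuously differentiable, and $\phi'(0)>0$;

(II) $\phi(t)$ has a limit $\alpha\ge0$ as $t\to-\infty$;

(III) $\phi(t)\ge t$ for $t>0$;

(IV) $\phi(t)/t\to1$ as $t\to+\infty$.

These conditions have the following consequences:

(V) $\phi'$ is nondecreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$;

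(VI) $t^+\le\phi(t)\le t^++\phi(0)$;

(VII) $t\phi'(t)\ge-\phi(0)$, and $t\phi'(t)\to0$ as $t\to-\infty$.

For (VII), convexity gives $t\phi'(t)\ge\phi(t)-\phi(0)$, and also $|t|\phi'(t)\le2(\phi(t/2)-\phi(t))$ for $t<0$. All three examples in [6], among them $\log(1+e^t)$ and $(t+\sqrt{t^2+4})/2$, have $\phi'>0$ everywhere.

For $\beta\ge1$ and $0<r\le1$ put

$$f_{\beta,r}=f+p_{\beta,r},\qquad p_{\beta,r}(x)=r\sum_{i\in I}\phi\Big(\frac{\beta g_i(x)}r\Big). \tag{2.1}$$

By (VI),

$$f_\beta\le f_{\beta,r}\le f_\beta+mr\phi(0). \tag{2.2}$$

We fix a $C^\infty$ function $\chi:R^n\to[0,1]$ that equals $1$ near the origin and has support in the open unit ball.

**Lemma 2.1.** *Let $z^j$, $j\ge0$, be the centers of pairwise disjoint open balls with bounded radii $\rho_j$, and let $\xi^j\to0$. Then there is $e\in C^1$ with $\nabla e(z^j)=\xi^j$ and $|e|\le\sup_j\rho_j\|\xi^j\|$. If $\xi^j/\rho_j\to0$, one can take $e\in C^2$.*

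*Proof.* Put $e(x)=\sum_j\chi((x-z^j)/\rho_j)\,(\xi^j)^T(x-z^j)$. The terms have disjoint supports. The $j$th term is bounded by $\rho_j\|\xi^j\|$, its gradient is $O(\|\xi^j\|)$, and its Hessian is $O(\|\xi^j\|/\rho_j)$. Hence the series converges uniformly together with the required derivatives. □

**Lemma 2.2.** *Let $F$ be differentiable on $R^n$, and let a hyperplane with normal $a\ne0$ be given. There is at most one $t$ for which $F(x)-ta^Tx$ has a global minimizer on this hyperplane.*

*Proof.* Let $u,u'$ be such minimizers for $t,t'$. Both minimize $F$ on the hyperplane, so $u$ is also a global minimizer for $t'$. Therefore $ta=\nabla F(u)=t'a$. □

## 3. The Algorithm and Its Finite Feasibility

An objective $f\ge0$ of class $C^1$ is *admissible* if $f_{\beta,r}$ has a stationary point for all $\beta\ge1$ and $0<r\le1$. Coercive objectives are admissible. The algorithm of [6] is as follows.

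**Algorithm**

*Step 0.* Fix $0<\eta_1<1<\eta_2$, and set $\beta_1=r_1=1$, $k=1$.

*Step 1.* Choose a stationary point $x^k$ of $f_{\beta_k,r_k}$.

*Step 2.* Set $r_{k+1}=\eta_1r_k$. Set $\beta_{k+1}=\beta_k$ if $x^k\in\Omega_0$, and $\beta_{k+1}=\eta_2\beta_k$ otherwise.

*Step 3.* Increase $k$ by one and go to Step 1.

The factors $\eta_1,\eta_2$ are arbitrary but fixed, and we write $b_j=\eta_2^j$ for $j\ge0$. A *run* is any sequence $\{x^k\}$ that the algorithm can generate. It is a *global run* if every $x^k$ is a global minimizer of $f_{\beta_k,r_k}$. A run is finitely feasible exactly when $\{\beta_k\}$ is bounded. Step 1 means that

$$\nabla f(x^k)+\sum_{i\in I}\lambda_i^k\nabla g_i(x^k)=0,\qquad \lambda_i^k=\beta_k\phi'\Big(\frac{\beta_kg_i(x^k)}{r_k}\Big). \tag{3.1}$$

Note that $\lambda_i^k\ge\beta_k\phi'(0)$ whenever $g_i(x^k)>0$. The first two assumptions of [6] are:

$(A_1)$ $\{f_{\beta_k,r_k}(x^k)\}$ is bounded;

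$(A_2)$ $\{\nabla f(x^k)\}$ and $\{\nabla g_i(x^k)\}$, $i\in I$, are bounded.

The first lemma collects facts that are essentially in [6].

**Lemma 3.1.**

(1) *Every accumulation point of a finitely feasible run is a Karush-Kuhn-Tucker (KKT) point.*

(2) *If $(A_1)$ holds, then $v(x^k)\to0$.*

(3) *Every global minimizer $x$ of $f_{\beta,r}$ satisfies*

$$f(x)+\beta v(x)\le f_{\beta,r}(x)\le\inf_{\Omega_0}f+mr\phi(0). \tag{3.2}$$

*Hence a global run satisfies $(A_1)$, its accumulation points solve (NP), and it is bounded if $f$ is coercive.*

*Proof.* In (1) the multipliers are bounded, and those of the constraints inactive at the accumulation point tend to zero along the corresponding subsequence. So we can pass to the limit in (3.1). In (2), either the run is finitely feasible, or $\beta_k\to\infty$ while $\beta_kv(x^k)$ is bounded. Part (3) follows from (2.2) and (2). □

**Lemma 3.2.** *For every $(\beta,r)$ let $y(\beta,r)$ be a stationary point of $f_{\beta,r}$. Suppose that $1\le k_0<k_1<\cdots$ and that $z^j\notin\Omega_0$ is a stationary point of $f_{b_j,r_{k_j}}$ for each $j\ge0$. Then some run that uses only the points $z^j$ and $y(\beta,r)$ is not finitely feasible.*

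*Proof.* Take $x^k=z^j$ if $(k,\beta_k)=(k_j,b_j)$ for some $j$, and $x^k=y(\beta_k,r_k)$ otherwise. Suppose that $\beta_{k_j}\ge b_j$, as is true for $j=0$. Then either $\beta_{k_j}\ge b_{j+1}$ already, or $z^j$ is used and the penalty parameter rises to $b_{j+1}$. By induction $\beta_{k_j}\ge b_j$ for all $j$. □

For a sequence $\{z^k\}_{k\in K}$, let $I^+(K)=\{i\in I\mid\limsup_{k\in K}g_i(z^k)\ge0\}$.

*Definition 3.3* (see [6]). The sequence $\{z^k\}_{k\in K}$ satisfies GMFCQ if there are an infinite set $K_0\subseteq K$ and a vector $h$ such that $\limsup_{k\in K_0}\nabla g_i(z^k)^Th<0$ for all $i\in I^+(K_0)$.

The third assumption of [6] is:

$(A_3)$ every subsequence of $\{x^k\}$ satisfies GMFCQ.

*Definition 3.4.* A sequence $\{z^k\}_{k\in K}$ of infeasible points satisfies the *reduced GMFCQ* (RGMFCQ) if there are an infinite set $K_0\subseteq K$, a set $J\subseteq I^+(K_0)$ and a vector $h$ such that

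(a) $\limsup_{k\in K_0}\nabla g_i(z^k)^Th<0$ for $i\in J$;

(b) $\lim_{k\in K_0}\nabla g_i(z^k)=0$ for $i\in I^+(K_0)\setminus J$;

(c) every $z^k$ with $k\in K_0$ violates a constraint with index in $J$.

For infeasible points GMFCQ is the case $J=I^+(K_0)$, since (c) then holds for large $k$. The following condition involves only the constraints.

(Q) RGMFCQ holds for every sequence of infeasible points $z^k$ such that $v(z^k)\to0$ and all $\{\nabla g_i(z^k)\}$ are bounded.

For instance, $g_1=x_2$, $g_2=-1/(1+x_1^2)$ satisfy (Q), although GMFCQ fails along every sequence with $x_1\to\infty$.

For $x^*\in\Omega_0$ let $I(x^*)$ be the set of active indices, and put

$$J(x^*)=\{i\in I(x^*)\mid\nabla g_i(x^*)\ne0\},\qquad D(x^*)=\{x\mid g_i(x)\le0,\ i\in J(x^*)\}.$$

*Definition 3.5.* The point $x^*\in\Omega_0$ satisfies the *reduced MFCQ* (RMFCQ) if

(i) there is $h$ with $\nabla g_i(x^*)^Th<0$ for all $i\in J(x^*)$;

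(ii) $\Omega_0$ and $D(x^*)$ coincide near $x^*$.

**Proposition 3.6.** *RMFCQ holds at $x^*\in\Omega_0$ if and only if every sequence of infeasible points converging to $x^*$ satisfies RGMFCQ.*

*Proof.* If $x^*$ is interior to $\Omega_0$, then $J(x^*)=\emptyset$ and both statements hold. Otherwise such sequences exist. For each of them $I^+(K_0)=I(x^*)$, and (a), (b) force $J=J(x^*)$. With this $J$, (b) holds and (a) is (i). Finally, (ii) implies (c) for large $k$, while if (ii) fails there is a sequence in $D(x^*)\setminus\Omega_0$ converging to $x^*$, for which (c) is impossible. □

The next lemma adapts the proof of [6, Theorem 3.6].

**Lemma 3.7.** *Suppose that the vectors $\nabla f(x^k)$, and the vectors $\nabla g_i(x^k)$ with $\lambda_i^k>0$, are bounded along a run. Then no infinite subsequence of infeasible iterates satisfies RGMFCQ.*

*Proof.* Suppose that one does, with $K_0,J,h$ as in Definition 3.4. Then $\beta_k\to\infty$, and by (3.1)

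$$\frac{\nabla f(x^k)^Th}{\beta_k}+\sum_{i\in I}\phi'\Big(\frac{\beta_kg_i(x^k)}{r_k}\Big)\nabla g_i(x^k)^Th=0.$$

Along $K_0$ the first term tends to zero. The terms with $i\notin I^+(K_0)$ tend to zero by (V), and those with $i\in I^+(K_0)\setminus J$ by (b). By (a) and (c), the sum over $J$ is eventually at most $-\delta\phi'(0)$ for some $\delta>0$. This is a contradiction. □

**Theorem 3.8.**

(1) *If (Q) holds, then for every admissible objective, every run satisfying $(A_1)$ and $(A_2)$ is finitely feasible, and its accumulation points are KKT points.*

(2) *If the $\nabla g_i$ are uniformly continuous on $R^n$ and (Q) fails, then some admissible objective has a run that satisfies $(A_1)$ and $(A_2)$ and is not finitely feasible.*

*Proof.* Part (1) follows from Lemmas 3.1 and 3.7.

For (2), let $\{y^l\}$ be a sequence for which (Q) fails. Its subsequences also violate RGMFCQ. So we may assume that $\nabla g_i(y^l)\to a_i$, that each $g_i(y^l)$ converges in $[-\infty,0]$, and that either $y^l$ converges or $\|y^l\|\to\infty$. Put

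$$I^+=\{i\mid g_i(y^l)\to0\},\qquad J=\{i\in I^+\mid a_i\ne0\}.$$

Whenever $w^l-y^l\to0$, uniform continuity gives

$$\nabla g_i(w^l)\to a_i,\qquad g_i(w^l)=g_i(y^l)+a_i^T(w^l-y^l)+o(\|w^l-y^l\|). \tag{3.3}$$

We claim that for every $\beta\ge1$ and $\varepsilon>0$ there are integers $k(l)\to\infty$ and points $w^l$ with $w^l-y^l\to0$ such that, for large $l$,

$$w^l\notin\Omega_0,\qquad\|\nabla p_{\beta,r_{k(l)}}(w^l)\|<\varepsilon. \tag{3.4}$$

*Case 1: some $h$ satisfies $a_i^Th<0$ for all $i\in J$.* Since RGMFCQ fails, $g_i(y^l)\le0$ for all $i\in J$ and all large $l$. Take $w^l=y^l+t_lh$, where $t_l\to0$ is positive and so small that $w^l$ is infeasible and $g_i(w^l)<0$ for $i\in J\cup(I\setminus I^+)$. By (V),

$$\limsup_{r\downarrow0}\|\nabla p_{\beta,r}(w^l)\|\le\beta\sum_{i\in I^+\setminus J}\|\nabla g_i(w^l)\|.$$

The right side tends to zero as $l\to\infty$, so (3.4) holds if $k(l)$ is large enough.

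*Case 2: there is no such $h$.* Then the cone $\{u\mid a_i^Tu\le0,\ i\in J\}$ has empty interior. The function $F(u)=\sum_{i\in J}\phi(\beta a_i^Tu)$ is $C^1$ and bounded below, so $\inf\|\nabla F\|=0$. By continuity there is $u$ outside the cone with $\|\nabla F(u)\|<\varepsilon$.

Let $k(l)\to\infty$ so slowly that $g_i(y^l)/r_{k(l)}\to0$ for all $i\in I^+$, and take $w^l=y^l+r_{k(l)}u$. By (3.3), $g_i(w^l)/r_{k(l)}\to a_i^Tu$ for $i\in I^+$. Thus $w^l$ is eventually infeasible, and $\nabla p_{\beta,r_{k(l)}}(w^l)\to\nabla F(u)$. This proves the claim.

We apply the claim with $\beta=b_j$ and $\varepsilon=2^{-j}$, and take $l$ large for each $j$. This gives indices $k_0<k_1<\cdots$ and distinct infeasible points $z^j$ such that, with $\xi^j=\nabla p_{b_j,r_{k_j}}(z^j)$,

$$\|\xi^j\|\le2^{-j},\qquad b_jv(z^j)\le1,\qquad\|\nabla g_i(z^j)-a_i\|\le1. \tag{3.5}$$

If $y^l$ converges, its limit $\bar x$ is feasible, and we arrange that $\|z^j-\bar x\|<1$ and $z^j\to\bar x$. Otherwise we take any $\bar x\in\Omega_0$ and arrange that $2<\|z^j-\bar x\|\to\infty$. In both cases the $z^j$ are centers of disjoint balls of radius at most $1$. Lemma 2.1 gives $e\in C^1$ with $|e|\le1$ and $\nabla e(z^j)=\xi^j$.

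Let $f_0\ge1$ be smooth, equal to $1$ for $\|x-\bar x\|\le1$, and equal to $4+m\phi(0)$ for $\|x-\bar x\|\ge2$. Put $f=f_0-e\ge0$. Then $z^j$ is a stationary point of $f_{b_j,r_{k_j}}$.

For all $\beta,r$ we have $f_{\beta,r}(\bar x)\le2+m\phi(0)$, whereas $f_{\beta,r}\ge3+m\phi(0)$ on the sphere $\|x-\bar x\|=2$. Hence $f_{\beta,r}$ has a local minimizer $y(\beta,r)$ inside this sphere, with value at most $2+m\phi(0)$. In particular $f$ is admissible. The run constructed in Lemma 3.2 is not finitely feasible, and it satisfies $(A_1)$ and $(A_2)$ by (3.5). □

We now consider bounded runs, for which the constructions can be strengthened. In Lemma 3.9 and in the proofs of the next two theorems we translate $x^*$ to the origin and write

$$a_i=\nabla g_i(0),\qquad J=J(0),\qquad D=D(0),\qquad L=\operatorname{span}\{a_i\mid i\in I(0)\}.$$

**Lemma 3.9.** *Suppose that Definition 3.5(i) fails at $0\in\Omega_0$. Then there are $q\in J$ and $C>0$ with*

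$$|a_q^Tu|\le C\max_{i\in I(0)}(a_i^Tu)^+\quad\text{for all }u. \tag{3.6}$$

*Moreover, there is $c=-\sum_{i\in I(0)}c_ia_i$, with $0<c_i<1$, such that for every $\beta\in\{b_j\}$ the function*

$$F_\beta(u)=c^Tu+\sum_{i\in I(0)}\phi(\beta a_i^Tu) \tag{3.7}$$

*is coercive on $L$, is constant along $L^\perp$, and has no minimizer with $a_q^Tu=0$.*

*Proof.* By Gordan's theorem, $\sum_{i\in J}\mu_ia_i=0$ with $\mu\ge0$ and $\mu_q=1$ for some $q$. This gives (3.6). By (VI),

$$F_\beta(u)\ge\sum_{i\in I(0)}\min\{c_i,1-c_i\}\,|a_i^Tu|,$$

so $F_\beta$ is coercive on $L$. It depends only on the projection of $u$ onto $L$. Take $c_i=1/2$ for $i\ne q$. By Lemma 2.2, each $b_j$ excludes at most one value of $c_q$, so a suitable $c_q\in(0,1)$ exists. □

**Theorem 3.10.** *Suppose that RMFCQ fails at $x^*\in\Omega_0$. Then there is a coercive $C^1$ objective $f\ge0$ such that $x^*$ is the unique solution of (NP) and no global run is finitely feasible.*

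*Proof. Case 1: Definition 3.5(ii) fails.* Here we use the familiar link between error bounds and exact penalization [2]. Take $y^l\in D\setminus\Omega_0$ with $y^l\to0$. For large $l$, every constraint violated at $y^l$ has $a_i=0$. The mean value theorem, applied between $y^l$ and a nearest feasible point, gives

$$v(y^l)=o(\operatorname{dist}(y^l,\Omega_0)). \tag{3.8}$$

Choose a subsequence $\{z^j\}$ with $1\ge\|z^0\|>\|z^1\|>\cdots$ and $b_jv(z^j)\le2^{-j-2}d_j$, where $d_j=\operatorname{dist}(z^j,\Omega_0)$. By piecewise linear interpolation there is a continuous nondecreasing function $\psi$ on $[0,\infty)$ that vanishes exactly at $0$ and satisfies $\psi(\|z^j\|)\le2^{-j-2}d_j$. Put

$$f(x)=2+\int_0^{\|x\|}\psi(s)\,ds-\sum_{j\ge0}2^{-j}d_j\,\chi\Big(\frac{x-z^j}{d_j}\Big).$$

The series converges in $C^1$ and vanishes on $\Omega_0$. Thus $f$ is $C^1$, nonnegative and coercive, and $0$ is the unique solution, with value $2$. Also $f_{b_j}(z^j)\le2-2^{-j-1}d_j$.

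If a global run were finitely feasible with final parameter $b_j$, then (2.2) would give

$$2\le f_{b_j,r_k}(x^k)\le2-2^{-j-1}d_j+mr_k\phi(0)$$

for all large $k$. This is impossible.

*Case 2: Definition 3.5(i) fails.* Take $q$ and $c$ from Lemma 3.9, and define

$$\sigma(t)=t+\max_{\|x\|\le t}\sum_{i\in I(0)}\|\nabla g_i(x)-a_i\|,\qquad E(x)=\|x\|\sigma(\|x\|).$$

Then $\sum_{i\in I(0)}|g_i(x)-a_i^Tx|\le E(x)$. Put

$$\omega(t)=4\int_0^t\Big(\sigma(2s)+\sqrt{\sigma(2s)}\Big)ds\ \ge\ 2t\Big(\sigma(t)+\sqrt{\sigma(t)}\Big). \tag{3.9}$$

Let $f(x)=c^Tx+\omega(\|x\|)+C_0$, where $C_0$ makes $f$ nonnegative. This function is $C^1$, convex and coercive. On $\Omega_0$ we have $c^Tx\ge-E(x)$, so $f(x)-f(0)\ge E(x)$, and $0$ is the unique solution.

Suppose that a global run is finitely feasible, with final parameter $\beta$. By Lemma 3.1, $x^k\to0$. Let $u^*$ minimize $F_\beta$, and let $m'=m-|I(0)|$. By (II),

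$$f_{\beta,r}(ru^*)=C_0+r\big(F_\beta(u^*)+m'\alpha+o(1)\big)\qquad(r\downarrow0). \tag{3.10}$$

By Lemma 3.9 there is $\gamma>0$ such that $F_\beta\ge F_\beta(u^*)+\gamma$ on the hyperplane $a_q^Tu=0$. By (3.6), every $x\in\Omega_0$ satisfies $|a_q^Tx|\le CE(x)$. Since $\phi\ge\alpha$ and both $\phi$ and $F_\beta$ are Lipschitz, there is a constant $C_\beta$ such that, for all $x\in\Omega_0$ and all $r$,

$$\begin{aligned}f_{\beta,r}(x)&\ge C_0+rF_\beta(x/r)+rm'\alpha+\omega(\|x\|)-\beta E(x)\\&\ge C_0+r\big(F_\beta(u^*)+\gamma+m'\alpha\big)+\omega(\|x\|)-C_\beta E(x).\end{aligned}$$

By (3.9), $\omega(\|x\|)\ge C_\beta E(x)$ near $0$. Comparing with (3.10), we get $f_{\beta,r_k}(x^k)>f_{\beta,r_k}(r_ku^*)$ for large $k$. This contradicts the choice of $x^k$. □

Estimate (3.8) also locates RMFCQ among the known conditions. The local error bound requires $\operatorname{dist}(x,\Omega_0)=O(v(x))$ near $x^*$. It implies (ii) by (3.8), and it follows from (i) and (ii) because MFCQ implies the error bound [11]. Thus RMFCQ holds exactly when the local error bound holds and the linearized cone has nonempty interior.

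If only stationary points are computed, twice differentiable objectives suffice.

**Theorem 3.11.** *Suppose that the $g_i$ are $C^3$ and RMFCQ fails at $x^*\in\Omega_0$. Then some coercive $C^2$ objective $f\ge0$ has a bounded run that satisfies $(A_1)$ and is not finitely feasible. If Definition 3.5(i) fails, $f$ can be a strongly convex quadratic function.*

*Proof.* We use Lemma 3.2 with global minimizers as the points $y(\beta,r)$. By (2.2) and (3.2), it is enough to find $f$, indices $k_0<k_1<\cdots$ and a bounded sequence $\{z^j\}$ such that

$$z^j\notin\Omega_0,\qquad\nabla f_{b_j,r_{k_j}}(z^j)=0,\qquad\sup_jb_jv(z^j)<\infty. \tag{3.11}$$

*Case 1: Definition 3.5(i) fails.* Take $c$ from Lemma 3.9, and let $P$ be the orthogonal projection onto $L^\perp$. For $\beta\in\{b_j\}$ put

$$\lambda_i(u)=\beta\phi'(\beta a_i^Tu),\qquad H(u)=\sum_{i\in I(0)}\lambda_i(u)\nabla^2g_i(0).$$

If $u,u'$ minimize $F_\beta$, then $\sum_i(\lambda_i(u)-\lambda_i(u'))\,a_i^T(u-u')=0$. Every term is nonnegative, so $\lambda_i(u)=\lambda_i(u')$. Hence $H$ takes a single value $H_\beta$ on the minimizers.

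Choose $\kappa>0$ such that $P(\kappa+H_\beta)$ is invertible on $L^\perp$ for every $\beta\in\{b_j\}$. This excludes only countably many values. Let $f(x)=\frac\kappa2\|x+c/\kappa\|^2$.

Fix $\beta\in\{b_j\}$ and define

$$\Phi_r(u)=(\mathrm{Id}-P)\nabla f_{\beta,r}(ru)+r^{-1}P\nabla f_{\beta,r}(ru).$$

By (VII), the constraints inactive at $0$ contribute $o(r)$ to $\nabla f_{\beta,r}(ru)$. Also $Pc=0$ and $Pa_i=0$ for $i\in I(0)$. Therefore, uniformly on bounded sets as $r\downarrow0$,

$$\Phi_r(u)\to\Phi_0(u)=\nabla F_\beta(u)+P(\kappa+H(u))u.$$

We compare $\Phi_0$ with $\Psi(u)=\nabla F_\beta(u)+P(\kappa+H_\beta)Pu$. At a zero of $s\Phi_0+(1-s)\Psi$, $0\le s\le1$, the component in $L$ shows that $u$ minimizes $F_\beta$. So $u-Pu$ lies in a fixed compact set. The component in $L^\perp$ reads

$$P(\kappa+H_\beta)Pu=-sPH_\beta(u-Pu).$$

Hence these zeros are bounded uniformly in $s$.

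We now use the standard properties of the Brouwer degree [12, Chapter 1], on a product of large balls in $L$ and $L^\perp$. The map $\nabla F_\beta|_L$ has degree $1$, since $\nabla F_\beta(u)^Tu\ge F_\beta(u)-F_\beta(0)>0$ for large $u\in L$. The map $\Psi$ is its product with an invertible linear map. So $\Psi$, $\Phi_0$, and $\Phi_r$ for small $r$ all have degree $\pm1$.

It follows that $\Phi_r$ has bounded zeros $u_r$ for small $r$, and their accumulation points as $r\downarrow0$ minimize $F_\beta$. By Lemma 3.9, each minimizer has $a_i^Tu>0$ for some $i\in I(0)$. Thus $ru_r$ is an infeasible stationary point of $f_{\beta,r}$ for all small $r$. Since $ru_r\to0$, we obtain (3.11).

*Case 2: (i) holds with a vector $h$, and (ii) fails.* Let $\partial v(y)$ be the set of sums $\sum_is_i\nabla g_i(y)$ with $0\le s_i\le1$ and $s_ig_i(y)=g_i(y)^+$. We first find $f_0\in C^2$, $\theta\in(0,1)$, infeasible points $y^j$ and vectors $\zeta^j\in\nabla f_0(y^j)+b_j\partial v(y^j)$ such that

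$$\|y^{j+1}\|\le\theta\|y^j\|,\qquad\sup_jb_jv(y^j)<\infty,\qquad\zeta^j=o(\|y^j\|). \tag{3.12}$$

(a) Suppose that $v(x)=o(\|x\|^2)$ as $x\to0$ in $D$. Take $w^l\in D\setminus\Omega_0$ with $t_l=\|w^l\|\to0$. There are positive $\varepsilon_l\to0$ such that $v(x)<\varepsilon_lt_l^2/4$ for $x\in D$ with $\|x\|\le2t_l$. Let $u^l$ maximize

$$v(x)-\varepsilon_l\|x-w^l\|^2\quad\text{over }x\in D,\ \|x-w^l\|\le t_l/2.$$

The maximum is positive. So $u^l$ is infeasible and $\|u^l-w^l\|<t_l/2$.

Passing to a subsequence, we may assume that the set of constraints violated at $u^l$, and the set $J'=\{i\in J\mid g_i(u^l)=0\}$, do not depend on $l$. Let $G$ be the sum of the violated constraints. Then $\nabla G(0)=0$, and $G\le v$ with equality at $u^l$. Hence $u^l$ is a local maximizer of $G-\varepsilon_l\|\cdot-w^l\|^2$ on $D$. The constraints defining $D$ satisfy MFCQ near $0$, so

$$\nabla G(u^l)-2\varepsilon_l(u^l-w^l)=\sum_{i\in J'}\mu_i^l\nabla g_i(u^l),\qquad\mu_i^l\ge0.$$

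Multiplying by $h$ shows that $\mu_i^l\to0$.

Put $f_0=-\frac12\sum_{i\in J'}g_i$. For fixed $\beta\ge1$ and large $l$, the numbers $s_i=1/(2\beta)-\mu_i^l$, $i\in J'$, lie in $[0,1]$. Using these weights, weight $1$ for the violated constraints and weight $0$ for the others, we get

$$2\beta\varepsilon_l(u^l-w^l)\in\nabla f_0(u^l)+\beta\partial v(u^l).$$

This vector has norm at most $2\beta\varepsilon_l\|u^l\|$. So (3.12) holds with $\theta=1/2$ and $y^j=u^{l(j)}$, if $l(j)$ grows fast enough.

(b) Otherwise $v(x)\ge\delta\|x\|^2$ along a sequence of nonzero points of $D$ tending to $0$, for some $\delta>0$. A limiting direction $d_0$ satisfies $a_i^Td_0\le0$ for $i\in J$, and $d_0^T\nabla^2g_q(0)d_0>0$ for some $q\in I(0)\setminus J$. Adding a small positive multiple of $h$ shows that the open set

$$\{d\mid a_i^Td<0\ (i\in J),\ d^T\nabla^2g_q(0)d>0\}$$

is nonempty.

Let $Z$ consist of the indices in $I(0)\setminus J$ whose third order Taylor polynomial at $0$ is not identically zero. Choose $d$ in the open set at which none of these polynomials vanishes. After scaling $d$ down, the following hold for $0<t\le1$. Each $g_i(td)$ with $i\in Z$ has a constant nonzero sign, $g_q(td)>0$, and $g_i(td)<0$ for $i\in J\cup(I\setminus I(0))$. The remaining constraints satisfy $\nabla g_i(td)=o(t^2)$.

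By Taylor's formula there are vectors $\nu_1,\nu_2$ such that every element of $\partial v(td)$ equals $t\nu_1+t^2\nu_2+o(t^2)$. Take a symmetric matrix $A$ with $Ad=\nu_2$, and put

$$f_0(x)=-\nu_1^Tx-\tfrac12x^TAx,\qquad y^j=d/b_j.$$

Every element of $\nabla f_0(y^j)+b_j\partial v(y^j)$ is then $o(1/b_j)$, and $v(y^j)=O(b_j^{-2})$. So (3.12) holds with $\theta=1/\eta_2$.

It remains to pass from (3.12) to (3.11). Fix $j$, and let $s_i$ be the weights that define $\zeta^j$. We have $v\ge\sum_is_ig_i$ with equality at $y^j$, and the $C^2$ function $f_0+b_j\sum_is_ig_i$ has gradient $\zeta^j$ at $y^j$. Hence, for large $M$, the point $y^j$ is the unique minimizer of

$$f_0(x)+b_jv(x)-(\zeta^j)^Tx+M\|x-y^j\|^2$$

on a closed ball centered at $y^j$. Replace $b_jv$ by $p_{b_j,r}$. By (2.2), the minimizers $z_r$ on this ball tend to $y^j$ as $r\downarrow0$. For small $r$ they are interior and infeasible, and

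$$\nabla(f_0+p_{b_j,r})(z_r)=\zeta^j-2M(z_r-y^j)\to\zeta^j.$$

Put $\rho_j=(1-\theta)\|y^j\|/5$. We can now choose $k_0<k_1<\cdots$ and infeasible points $z^j$ such that $\|z^j-y^j\|\le\rho_j$, the numbers $b_jv(z^j)$ are bounded, and

$$\xi^j:=\nabla(f_0+p_{b_j,r_{k_j}})(z^j)=o(\rho_j).$$

The balls with centers $z^j$ and radii $\rho_j$ are disjoint by (3.12). Lemma 2.1 gives a bounded $e\in C^2$ with $\nabla e(z^j)=\xi^j$. Modify $f_0-e$ outside a large ball to make it coercive, and add a constant to make it nonnegative. The resulting $f$ satisfies (3.11). □

**Corollary 3.12.** *For $C^1$ constraints the following statements are equivalent.*

(1) *RMFCQ holds at every feasible point.*

(2) *For every admissible objective, every bounded run satisfying $(A_1)$ is finitely feasible.*

(3) *For every coercive $C^1$ objective, some global run is finitely feasible.*

*For $C^3$ constraints, they are also equivalent to (2) restricted to coercive $C^2$ objectives.*

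*Proof.* Assume (1). If a run as in (2) had infinitely many infeasible iterates, a subsequence of them would converge to a feasible point by Lemma 3.1. This contradicts Proposition 3.6 and Lemma 3.7. Next, (2) implies (3) by Lemma 3.1, and (3) implies (1) by Theorem 3.10. The last assertion follows from Theorem 3.11. □

We now suppose that $f$ and the $g_i$ are convex, so that every run is a global run. The iterates may be unbounded, but we show that their projections onto the span of the relevant gradients are bounded. Projections of convex programs were used by Abrams [13] to treat unattained infima. Recall that Slater's condition asks for a point at which all $g_i$ are negative.

**Theorem 3.13.** *Let (NP) be convex, and let $\{x^k\}$ be any run.*

(1) *The vectors $\nabla f(x^k)$, and the vectors $\nabla g_i(x^k)$ with $\lambda_i^k>0$, are bounded. In particular, $(A_2)$ holds if $\phi'>0$ everywhere.*

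(2) *$(A_3)$ implies Slater's condition. If $\phi'>0$ everywhere, the converse also holds.*

*Proof.* Write $g_0=f$, $\lambda_0^k=1$ and $S_k=\{i\in\{0,\dots,m\}\mid\lambda_i^k>0\}$. By (3.2) there is $C$ such that all iterates lie in

$$X=\{x\mid g_i(x)\le C,\ i=0,\dots,m\}.$$

Fix $k$. For $x\in X$ and $i\in S_k$, convexity gives

$$\nabla g_i(x^k)^T(x-x^k)\le C-g_i(x^k).$$

By (3.1), a combination of the left sides with positive coefficients is zero. So each left side is also bounded below on $X$.

Let $V$ be the span of all $\nabla g_i(x^k)$ with $k\ge1$ and $i\in S_k$, and let $\Pi$ be the orthogonal projection onto $V$. Finitely many of these vectors form a basis of $V$, and each defines a linear form that is bounded on $X$. Hence there is $\rho$ such that

$$\|\Pi x\|\le\rho\quad\text{for all }x\in X. \tag{3.13}$$

If $i$ belongs to some $S_k$, then $g_i$ majorizes its linearization at $x^k$, which is bounded on $X$. So there is $C'$ with $g_i\ge-C'$ on $X$ for all such $i$.

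Now let $i\in S_k$ and $u=\nabla g_i(x^k)\ne0$. Since $u^T(\Pi x^k-x^k)=0$, convexity gives

$$g_i\big(\Pi x^k+u/\|u\|\big)\ge g_i(x^k)+\|u\|.$$

Therefore $\|u\|\le C'+\max_{\|y\|\le\rho+1}g_i(y)$, which proves (1).

Suppose that $(A_3)$ holds. By (1) and Lemma 3.7, the run is finitely feasible. Take $K_0$ and $h$ from Definition 3.3. For large $k\in K_0$, the point $x^k$ is feasible, and every constraint active there belongs to $I^+(K_0)$ and has $\nabla g_i(x^k)^Th<0$. So $x^k+th$ is a Slater point for small $t>0$.

Conversely, let $\phi'>0$ and let $\hat x$ be a Slater point. Then all $\nabla g_i(x^k)$ lie in $V$. Any subsequence has a further subsequence $K_0$ along which $\Pi x^k\to w$ and all $g_i(x^k)$ converge. Put $h=\hat x-w$. By (1) and convexity,

$$\nabla g_i(x^k)^Th=\nabla g_i(x^k)^T(\hat x-x^k)+o(1)\le g_i(\hat x)-g_i(x^k)+o(1).$$

For $i\in I^+(K_0)$ the upper limit is at most $g_i(\hat x)<0$. Thus $(A_3)$ holds. □

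For convex constraints, the weakest condition can be tested on projection problems alone.

**Theorem 3.14.** *Let the $g_i$ be convex, and put $J=\{i\mid\inf_{R^n}g_i<0\}$. The following statements are equivalent.*

(1) *$\Omega_0$ has nonempty interior and equals $\{x\mid g_i(x)\le0,\ i\in J\}$.*

(2) *For every admissible convex objective, every run is finitely feasible and $f(x^k)\to\inf_{\Omega_0}f$.*

(3) *For every $w\in R^n$, the unique run for $f(x)=\|x-w\|^2$ is finitely feasible.*

*Proof.* If $\hat x$ is interior to $\Omega_0$, then $g_i(\hat x)<0$ for $i\in J$. Indeed, otherwise $\nabla g_i(\hat x)=0$ and $\inf g_i=0$.

Assume (1), and choose $\delta>0$ with $g_i(\hat x)\le-\delta$ for $i\in J$. By (3.1), $x^k$ minimizes $f+\sum_i\lambda_i^kg_i$. Hence, by (VII),

$$f(\hat x)-\delta\sum_{i\in J}\lambda_i^k\ge f(x^k)+\sum_{i\in I}\lambda_i^kg_i(x^k)\ge-m\phi(0).$$

An infeasible $x^k$ violates a constraint in $J$, and then $\delta\phi'(0)\beta_k\le f(\hat x)+m\phi(0)$. So $\{\beta_k\}$ is bounded, and (2) follows from (3.2). Clearly (2) implies (3).

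Suppose that (1) fails. If $\Omega_0$ has empty interior, it lies in a hyperplane with some normal $a$. Take $w=ta$. By Lemma 2.2, each of the countably many pairs $(b_j,r_k)$ gives a feasible minimizer for at most one $t$. For every other $t$, no iterate is feasible.

Otherwise there are an interior point $\hat x$ and an infeasible point $y$ with $g_i(y)\le0$ for $i\in J$. The segment between them meets the boundary of $\Omega_0$ at a point $x^*$ where $g_i(x^*)<0$ for $i\in J$. Every constraint active at $x^*$ is therefore at its minimum and has zero gradient. Let $w-x^*$ be a nonzero outward normal to $\Omega_0$ at $x^*$. Then $x^*$ is the unique solution, but it is not a KKT point. By Lemma 3.1, the run is not finitely feasible. □

We close with three examples that show the limits of these results.

*Example 3.15.* In Corollary 3.12(3), $C^1$ cannot be replaced by $C^2$. Take the single constraint $g(x)=x_1^2-x_2^2\le0$, for which RMFCQ fails at $0$.

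Let $f$ be coercive and $C^2$, and suppose that a global run has infinitely many infeasible iterates. Along them $\lambda^k\to\infty$ and $2\lambda^k\|x^k\|=\|\nabla f(x^k)\|$. So they converge to $0$, which solves (NP) by Lemma 3.1. Since $\Omega_0$ contains two lines through $0$, we have $\nabla f(0)=0$. Then $\|\nabla f(x^k)\|=O(\|x^k\|)$, which contradicts $\lambda^k\to\infty$. Thus every global run is finitely feasible.

In contrast, for $f=(x_1-1)^2+x_2^2$ every subproblem has a stationary point $(s,0)$ with $s>0$ and $s(1+\beta\phi'(\beta s^2/r))=1$. Here $s\le1/(\beta\phi'(0))$. These points form a bounded run that satisfies $(A_1)$ and has no feasible iterate.

*Example 3.16.* Without convexity, $(A_2)$ is not automatic and cannot be omitted. Take

$$f(x)=\exp(-x_2e^{x_1}-e^{-x_1}),\qquad g(x)=x_2.$$

With $s=e^{-x_1}$, stationarity means that $x_2=s^2$ and $e^{-2s}/s=\beta\phi'(\beta s^2/r)$. By monotonicity there is exactly one solution, and $0<s\le1/(\beta\phi'(0))$. The unique run satisfies $(A_1)$ by (2.2), and it satisfies $(A_3)$ with $h=(0,-1)^T$. None of its iterates is feasible.

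*Example 3.17.* Uniform continuity cannot be omitted from Theorem 3.8(2). Take

$$g_1(x)=x_2,\qquad g_2(x)=x_2-\frac{3\big(1+\sin(x_2(1+x_1^2))\big)}{2(1+x_1^2)}.$$

At the infeasible points $z^k=(k,2\pi/(1+k^2))$ both constraint values tend to $0$, while the gradients tend to $(0,1)^T$ and $(0,-1/2)^T$. So (Q) fails.

However, $g_2\le g_1$ and $\partial g_2/\partial x_2\ge-1/2$ everywhere. At an infeasible iterate we thus have $g_1(x^k)>0$ and $\lambda_2^k\le\lambda_1^k$, and (3.1) gives

$$\|\nabla f(x^k)\|\ge\lambda_1^k-\tfrac12\lambda_2^k\ge\tfrac12\beta_k\phi'(0).$$

Hence, for every admissible objective, every run satisfying $(A_2)$ is finitely feasible.
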